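# CONVERSE DUALITY FOR A NON-DIFFERENTIABLE PROGRAMMING PROBLEM WITHOUT FRITZ JOHN CONDITIONS

Claude

*Autonomous unpublished manuscript*

The first and second order converse duality theorems of Zhang and Mond are proved, under their hypotheses, by differentiating along a feasible curve. The hypotheses of their second order theorem cannot all hold at once. The same argument gives a non-vacuous substitute, for dual optima with $p=0$, under non-singularity, linear independence and invexity conditions.

## 1. INTRODUCTION

The problem studied by Mond [11] is

$$\text{(P)}\qquad \text{Minimise } \phi(x)=f(x)+(x^TBx)^{1/2}\quad\text{subject to } g(x)\ge 0.$$

Here $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are twice differentiable and $B$ is symmetric and positive semi-definite. Mond gave a Wolfe type dual, and Chandra, Craven and Mond [3] a dual of Mond-Weir type [12]. Zhang and Mond [14] placed both in one family (GD), and introduced a second order family (2GD) containing a dual of Mangasarian type [10].

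The substantial results of [14] are its converse duality theorems, Theorems 3 and 6. They are proved by the method of Craven and Mond [4]: the Fritz John conditions of the dual are written out (nine relations in the first case, ten in the second) and the new multipliers are eliminated. Yang and Zhang [13] pointed out an inconsistency in the second order theorem and proposed modified hypotheses, again working with Fritz John conditions.

We show instead that the variables $(y,w)$ of a regular dual optimum maximise the Lagrangian. Primal feasibility and equality of the two objectives then follow together. There are no auxiliary multipliers, no abnormal case to exclude, and no case analysis of a multiplier for the square root term.

Treating the stationary point as an implicit function of the multipliers is an old idea. For Wolfe's dual it goes back to Hanson [8] and Huard [9], and it underlies local duality [6]. The bordered matrix and the differentiation used below are standard in sensitivity analysis [5]. What we add is a way of handling the Mond-Weir constraints: hold the constrained sums fixed and rescale the blocks of $y$. We have not seen this used for these duals.

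Theorems 1–6 are numbered as in [14]. Weak and strong duality are included for completeness, and their proofs are not new. Theorem 3 holds whenever a bordered Hessian is non-singular, which is weaker than the regularity assumed in [14]. Theorem 6 is proved as stated there and is then seen to be vacuous. Theorem 7 replaces it when $p^*=0$, the Hessian is non-singular and the gradients of the constrained sums are independent. In each converse theorem, invexity is needed only for the final step to optimality.

Two standard facts will be used. For the first, put

$$K=\{\lambda=(y,w)\in\mathbb R^m\times\mathbb R^n : y\ge0,\ w^TBw\le1\},\qquad L_\lambda(x)=f(x)-y^Tg(x)+x^TBw .$$

The set $K$ is convex and $L_\lambda$ is affine in $\lambda$. By the Schwarz inequality, $x^TBw\le(x^TBx)^{1/2}$ on $K$. Equality holds at $w=\omega(x)$, where $\omega(x)=x/(x^TBx)^{1/2}$ if $x^TBx>0$ and $\omega(x)=0$ otherwise. Hence

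$$\sup_{\lambda\in K}L_\lambda(x)=\begin{cases}\phi(x)&\text{if } g(x)\ge0,\\ +\infty&\text{otherwise.}\end{cases}\tag{1}$$

The second is the implicit function theorem.

**PROPOSITION 1.** *Let $E:\mathbb R\times\mathbb R^k\to\mathbb R^l$ be differentiable, let $E(0,z_0)=0$, and let the derivative of $E$ in $z$ at $(0,z_0)$ be onto. Then $E(s,z_s)=0$ has, for small $|s|$, a solution $z_s$ which equals $z_0$ at $s=0$ and is differentiable there.*

For continuously differentiable $E$ this is the textbook theorem. Halkin [7] showed that continuity of the derivative can be dropped; see also [2, Theorem 2.2]. Those statements assume an invertible derivative, which is arranged by restricting $z-z_0$ to a complement of the kernel.

## 2. DUALITY

Let $I_0,I_1,\dots,I_r$ be disjoint sets with union $\{1,\dots,m\}$, where $r\ge0$. For $\lambda=(y,w)$ write

$$F_\lambda(u)=f(u)-\sum_{i\in I_0}y_ig_i(u)+u^TBw,\qquad G^\alpha_\lambda(u)=\sum_{i\in I_\alpha}y_ig_i(u)\quad(\alpha=1,\dots,r),$$

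so that $L_\lambda=F_\lambda-\sum_\alpha G_\lambda^\alpha$. Let $G_\lambda$ be the vector with entries $G^\alpha_\lambda$, and $\nabla G_\lambda$ the $n\times r$ matrix with columns $\nabla G^\alpha_\lambda$. The first order dual of [14] reads

$$\text{(GD)}\qquad\text{Maximise } F_\lambda(u)\quad\text{subject to } \nabla L_\lambda(u)=0,\quad G_\lambda(u)\le0,\quad\lambda\in K.$$

We say that *condition* (I) *holds at* $(u,\lambda)$ if, for each $x$ feasible for (P), there is an $\eta\in\mathbb R^n$ such that

$$\begin{aligned}\eta^T\nabla F_\lambda(u)\ge0\ &\Longrightarrow\ F_\lambda(x)\ge F_\lambda(u),\\ G^\alpha_\lambda(x)\ge G^\alpha_\lambda(u)\ &\Longrightarrow\ \eta^T\nabla G^\alpha_\lambda(u)\ge0\qquad(\alpha=1,\dots,r).\end{aligned}$$

This is the hypothesis of [14] that $F_\lambda$ is pseudo-invex and the $G^\alpha_\lambda$ quasi-incave with a common $\eta$, imposed at one dual point. The choice $\eta=x-u$ covers pseudo-convex $F_\lambda$ and quasi-concave $G^\alpha_\lambda$.

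**THEOREM 1.** (Weak Duality) *If $x$ is feasible for (P), $(u,\lambda)$ is feasible for (GD) and (I) holds at $(u,\lambda)$, then $F_\lambda(u)\le\phi(x)$.*

PROOF: Since $G_\lambda(x)\ge0\ge G_\lambda(u)$, we have $\eta^T\nabla F_\lambda(u)=\sum_\alpha\eta^T\nabla G^\alpha_\lambda(u)\ge0$. Thus $F_\lambda(u)\le F_\lambda(x)\le f(x)+x^TBw\le\phi(x)$. ∎

For feasible $x_0$, Mond's set $Z_0$ consists of those $z$ with $z^T\nabla g_i(x_0)\ge0$ for every active $i$ and $z^T(\nabla f(x_0)+Bw_z)<0$. Here $w_z=\omega(x_0)$ if $x_0^TBx_0>0$, and $w_z=\omega(z)$ otherwise.

**THEOREM 2.** (Strong Duality) *Let $x_0$ be optimal for (P) with $Z_0$ empty. Then some $(x_0,\lambda)$ is feasible for (GD) with $F_\lambda(x_0)=\phi(x_0)$. It is optimal if (I) holds at every feasible point of (GD).*

PROOF: Let $W=\{w: w^TBw\le1,\ x_0^TBw=(x_0^TBx_0)^{1/2}\}$. It contains every $w_z$, and $\nabla f(x_0)+BW$ is compact and convex. If the latter set missed the cone generated by the active $\nabla g_i(x_0)$, strict separation would give a $z\in Z_0$. So $\nabla L_\lambda(x_0)=0$ for some $w\in W$ and some $y\ge0$ supported on the active indices. Then $G_\lambda(x_0)=0$ and $F_\lambda(x_0)=\phi(x_0)$, and Theorem 1 gives the last assertion. ∎

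Theorem 2 is not used in the converse theorems. For a given $x^*$ and $\lambda^*$ we write from now on

$$H=\nabla^2L_{\lambda^*}(x^*),\qquad A=\nabla G_{\lambda^*}(x^*),\qquad J=\begin{pmatrix}H&-A\\A^T&0\end{pmatrix}.$$

The assumption in [14, Theorem 3] is that $H$ is positive or negative definite and the columns of $A$ are linearly independent. This makes $J$ non-singular. Indeed, $H\xi=A\sigma$ and $A^T\xi=0$ give $\xi^TH\xi=0$, so $\xi=0$ and then $\sigma=0$.

**THEOREM 3.** (Converse Duality) *Let $(x^*,\lambda^*)$ be optimal for (GD) with $J$ non-singular. Then $x^*$ is feasible for (P) and $\phi(x^*)=F_{\lambda^*}(x^*)$. If (I) holds at $(x^*,\lambda^*)$, then $x^*$ is optimal for (P).*

PROOF: Fix $\lambda\in K$ and put $\lambda_s=\lambda^*+s(\lambda-\lambda^*)$. Consider the equations

$$\nabla F_{\lambda_s}(u)-\nabla G_{\lambda_s}(u)\,t=0,\qquad G_{\lambda_s}(u)=G_{\lambda^*}(x^*)\tag{2}$$

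in $(u,t)\in\mathbb R^n\times\mathbb R^r$. At $s=0$ they are solved by $u=x^*$, $t=(1,\dots,1)^T$, with Jacobian $J$. Proposition 1 continues this to a solution $(u_s,t_s)$.

For small $s\ge0$ we have $\lambda_s\in K$ and $t_s>0$. In $\lambda_s$, multiply the $y_i$ with $i\in I_\alpha$ by the $\alpha$th entry of $t_s$, for $\alpha=1,\dots,r$. This leaves $F_{\lambda_s}$ unchanged and, by (2), gives a feasible point of (GD) with $u=u_s$. Hence $F_{\lambda_s}(u_s)\le F_{\lambda^*}(x^*)$. Subtracting the $r$ equations in the second part of (2), we get

$$L_{\lambda_s}(u_s)\le L_{\lambda^*}(x^*),$$

with equality at $s=0$. Differentiate at $s=0$. Since $\nabla L_{\lambda^*}(x^*)=0$, the motion of $u_s$ contributes nothing, and what remains is

$$L_\lambda(x^*)-L_{\lambda^*}(x^*)\le0.\tag{3}$$

As $\lambda\in K$ was arbitrary, (1) shows that $g(x^*)\ge0$ and $\phi(x^*)=L_{\lambda^*}(x^*)$. Now $G_{\lambda^*}(x^*)$ is non-negative by primal feasibility and non-positive by dual feasibility, so $L_{\lambda^*}(x^*)=F_{\lambda^*}(x^*)$. Under (I), Theorem 1 gives $\phi(x^*)\le\phi(x)$ for every feasible $x$. ∎

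When $r=0$, (GD) is the dual of [11] and $J=H$. When $I_0$ is empty and $r=1$, it is the dual of [3]. The matrix $J$ can be non-singular even with $H=0$, as happens when $r=n$ and $A$ is invertible.

## 3. SECOND ORDER DUALITY

For a function $h$ and $p\in\mathbb R^n$ put

$$\hat h(u,p)=h(u)-\tfrac12p^T\nabla^2h(u)p,\qquad Dh(u,p)=\nabla h(u)+\nabla^2h(u)p .$$

The second order dual of [14] reads

$$\text{(2GD)}\qquad\text{Maximise }\hat F_\lambda(u,p)\quad\text{subject to } DL_\lambda(u,p)=0,\quad\hat G_\lambda(u,p)\le0,\quad\lambda\in K.$$

*Condition* (I2) *at* $(u,\lambda,p)$ is obtained from (I) by replacing $h(u)$ and $\nabla h(u)$ with $\hat h(u,p)$ and $Dh(u,p)$, for $h=F_\lambda$ and $h=G^\alpha_\lambda$. It expresses second order pseudo-invexity and quasi-incavity [1] with a common $\eta$. On setting $p=0$, (2GD) and (I2) reduce to (GD) and (I).

**THEOREM 4.** (Weak Duality) *If $x$ is feasible for (P), $(u,\lambda,p)$ is feasible for (2GD) and (I2) holds there, then $\hat F_\lambda(u,p)\le\phi(x)$.*

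PROOF: Make the same replacements in the proof of Theorem 1. ∎

**THEOREM 5.** (Strong Duality) *Let $x_0$ be optimal for (P) with $Z_0$ empty. Then some $(x_0,\lambda,0)$ is feasible for (2GD) with value $\phi(x_0)$. It is optimal if (I2) holds at every feasible point of (2GD).*

PROOF: Take $\lambda$ from Theorem 2 and apply Theorem 4. ∎

In the rest of the paper $f$ and $g$ are three times differentiable, as in [14, Theorem 6]. Let $N$ be the Jacobian of $u\mapsto\nabla^2L_{\lambda^*}(u)p^*$ at $x^*$, and put $H_0=\nabla^2F_{\lambda^*}(x^*)$ and $H_\alpha=\nabla^2G^\alpha_{\lambda^*}(x^*)$.

**THEOREM 6.** (Converse Duality) *Let $(x^*,\lambda^*,p^*)$ be optimal for (2GD). Suppose that $N$ is positive or negative definite, that the rows of $H_0,H_1,\dots,H_r$, taken together, are linearly independent, and that (I2) holds at $(x^*,\lambda^*,p^*)$. Then $x^*$ is optimal for (P).*

PROOF: The rows are $(r+1)n$ vectors in $\mathbb R^n$, so $r=0$ and $J=H=H_0$ is non-singular. Write $\ell=L_{\lambda^*}=F_{\lambda^*}$. For $u$ near $x^*$, the choice $p=-\nabla^2\ell(u)^{-1}\nabla\ell(u)$ makes $(u,\lambda^*,p)$ feasible, and gives $p^*$ at $u=x^*$. The objective at this point is

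$$\psi(u)=\ell(u)-\tfrac12\nabla\ell(u)^T\,\nabla^2\ell(u)^{-1}\,\nabla\ell(u).$$

So $\psi$ has a local maximum at $x^*$, and

$$0=\nabla\psi(x^*)=\nabla\ell(x^*)-HH^{-1}\nabla\ell(x^*)+\tfrac12Np^*=\tfrac12Np^*,$$

the term in $N$ coming from the derivative of the inverse. Thus $p^*=0$. Hence $(x^*,\lambda^*)$ is optimal for (GD) and satisfies (I), and Theorem 3 applies. ∎

Since $p^*=0$ forces $N=0$, *no point satisfies all the hypotheses of Theorem 6*. This conflict between definiteness and $p^*=0$ was noticed by Yang and Zhang [13]. The count of rows shows also that, for $r\ge1$, the independence hypothesis is impossible by itself.

Little is gained by assuming only what the proof in [14] draws from that hypothesis. This is that, for $\nu\in\mathbb R^n$ and $\tau_0,\dots,\tau_r\ge0$,

$$H_0(\tau_0p^*+\nu)=\sum_{\alpha=1}^rH_\alpha(\tau_\alpha p^*+\nu)\quad\Longrightarrow\quad\tau_\alpha p^*+\nu=0\quad(\alpha=0,\dots,r).$$

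Taking every $\tau_\alpha=0$ shows that $H$ is non-singular, so for $r=0$ the proof above is unchanged. For $r\ge1$, taking $\tau_0=1$, the other $\tau_\alpha=0$ and $\nu=-H^{-1}H_0p^*$ gives $p^*=0$ at once. In both cases one is led to an optimum with $p^*=0$ and $H$ non-singular. The next theorem treats such optima for every $r$, with no condition on $N$.

**THEOREM 7.** (Converse Duality) *Let $(x^*,\lambda^*,0)$ be optimal for (2GD). Suppose that $H$ is non-singular and that the columns of $A$ are linearly independent. Then $x^*$ is feasible for (P) and $\phi(x^*)=F_{\lambda^*}(x^*)$. If (I2) holds at $(x^*,\lambda^*,0)$, then $x^*$ is optimal for (P).*

PROOF: We follow the proof of Theorem 3, with $p$ doing the work of $t$. In place of (2), solve

$$DL_{\lambda_s}(u,p)=0,\qquad\hat G_{\lambda_s}(u,p)=G_{\lambda^*}(x^*).$$

At $s=0$ and $(u,p)=(x^*,0)$ the derivative in $(u,p)$ is $(\xi,\pi)\mapsto(H(\xi+\pi),A^T\xi)$, which is onto. Proposition 1 gives $(u_s,p_s)$ with $p_s=O(s)$, and $(u_s,\lambda_s,p_s)$ is feasible for small $s\ge0$. Comparing objectives and subtracting the fixed sums, we obtain

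$$L_{\lambda^*}(x^*)\ge\hat L_{\lambda_s}(u_s,p_s)=L_{\lambda_s}(u_s)+O(s^2).$$

Differentiation at $s=0$ again yields (3), and the last paragraph of the proof of Theorem 3 applies unchanged. ∎

The hypotheses of Theorem 7 can be met, and $p^*=0$ cannot be omitted from them. To see this, take $n=2$, $B=0$, $f(x)=\frac12|x|^2$, $g(x)=x_1-1$, $r=1$ and $I_1=\{1\}$. The only solution of (P) is $(1,0)$. Condition (I2) holds everywhere with $\eta=x-u$, because $g$ is affine and

$$f(x)-\hat f(u,p)-(x-u)^TDf(u,p)=\tfrac12|x-u-p|^2\ge0 .$$

For every real $c$, the point $u=(1,c)$, $y=1$, $w=0$, $p=(0,-c)$ is feasible for (2GD) with value $\frac12=\phi(1,0)$, and so is optimal by Theorem 4. At each of these points $H$ is the identity and $A=(1,0)^T$. Theorem 7 applies when $c=0$, while for $c\ne0$ the point $u$ does not solve (P).
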